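# SUPERSMOOTH PROJECTIONS AND OPTIMAL RATES IN MULTIVARIATE DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

A density $f$ on $R^p$ of smoothness $k$ is to be estimated at a point from $n$ copies of $Y=X+\varepsilon$, the law of $\varepsilon$ being known. The minimax rate is logarithmic when the projections of $\varepsilon$ are supersmooth throughout an open set of directions. This paper asks how many supersmooth projections are needed for that conclusion. If every $\ell$ of the $p$ error coordinates are independent standard normal variables, with $1\le \ell<p$, the smallest possible minimax risk is of exact order $n^{-2k/(2k+p+\ell)}$. We also characterize the sets of directions in which normal, or stable, projections are compatible with a polynomial rate. For Cauchy projections such a set can cover nearly the whole sphere.

*AMS subject classifications.* Primary 62G07; secondary 62C20, 62H05.

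*Key words and phrases.* Deconvolution, prescribed margins, minimax rate, Cramér–Wold theorem, porosity.

## 1 Introduction

Let $X$ and $\varepsilon$ be independent random vectors in $R^p$, $p\ge2$. The density of $\varepsilon$ is known, while the density $f$ of $X$ is only known to have Hölder smoothness $k$. From independent copies $Y_1,\dots,Y_n$ of $Y=X+\varepsilon$ we wish to estimate $f(0)$ under squared error loss. Write $R_n(\varepsilon)$ for the minimax risk.

On the line, ordinary smooth errors give polynomial rates and supersmooth errors give logarithmic ones [Carroll and Hall (1988), Fan (1991)]. Tang (1994) carried this to $R^p$ by classifying $\varepsilon$ through its projections $a'\varepsilon$. Tang's lower bound $(\log n)^{-2k/\beta}$ assumes a tail condition, and that $a'\varepsilon$ is supersmooth of order $\beta$ for every direction $a$ meeting a given hypercube. A remark there states that any volume of positive measure can replace the hypercube, and an example notes that one supersmooth coordinate is enough if the coordinates are independent.

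Much of the later multivariate theory keeps a product structure. Comte and Lacour (2013), Lepski and Willer (2019) and Scricciolo (2026) bound the characteristic function by products of univariate factors. Dedecker and Michel (2013) show that one supersmooth direction forces a logarithmic Wasserstein rate, for errors whose coordinates are independent after a linear map. To our knowledge it has not been asked what a given family of projections implies about $R_n(\varepsilon)$ when the dependence is otherwise free.

We answer this question for two kinds of families, which are defined in Section 2. The first consists of all margins of order $\ell$. Theorems 1 and 3 give, for $1\le\ell\le p-1$,

$$\inf\{R_n(\varepsilon):\ \text{every $\ell$ coordinates of $\varepsilon$ are i.i.d. }N(0,1)\}\ \asymp\ n^{-2k/(2k+p+\ell)},$$

and one error law, the same for all $n$ and $k$, attains this order up to a logarithmic factor. The right side is the rate for error-free observations in dimension $p+\ell$. Each order of prescribed margins thus costs one dimension until $\ell=p$, where the rate drops to $(\log n)^{-k}$. The result holds for many other smooth margins as well.

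The second family consists of the projections in a set $A$ of directions, all with characteristic function $\exp(-|s|^\beta)$. By Theorems 2 and 5, a polynomial rate is possible for $\beta=2$ if and only if $A$ lies in an algebraic cone. For $\beta<2$ it is possible if and only if $A$ is polynomially porous (Definition 3). Such sets can have nearly full measure, so Tang's lower bound does not extend to arbitrary sets of positive measure. Theorem 4 shows that it does extend when $\varepsilon$ has an exponential moment. Upper bounds are proved in Section 3 and lower bounds in Section 4.

## 2 Definitions and examples

The Euclidean norm is $|\cdot|$, and $\langle t\rangle=(1+|t|^2)^{1/2}$. The unit sphere is $\mathbb S$ and its uniform distribution is $\omega$. Characteristic functions and Fourier transforms are written $\phi_\varepsilon(t)=Ee^{it'\varepsilon}$ and $\phi_K(t)=\int e^{it'x}K(x)dx$. For $S\subset\{1,\dots,p\}$, $t_S$ is the subvector indexed by $S$, and $t^S\in R^p$ is $t$ with its other coordinates set to zero. Positive constants $c,C$ may change from line to line.

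Fix an integer $m\ge0$, $0<\alpha\le1$ and $B>0$, and put $k=m+\alpha$. As in Tang (1994), $\mathcal F$ is the class of continuous densities with

$$\Big|\frac{\partial^m f}{\partial x_j^m}(y)-\frac{\partial^m f}{\partial x_j^m}(x)\Big|\le B|y-x|^\alpha,\qquad x,y\in R^p,\ 1\le j\le p. \tag{1}$$

Then $R_n(\varepsilon)=\inf_{\hat f}\sup_{f\in\mathcal F}E(\hat f-f(0))^2$. We say that $\varepsilon$ *admits a polynomial rate* if $R_n(\varepsilon)=O(n^{-c})$ for some $c>0$.

**Definition 1** *A reference vector is a random vector $Z$ with a continuous positive density $g$ such that $\phi_Z(t)=O(|t|^{-N})$ for every $N$. The class $\mathcal M_\ell(Z)$ consists of all $\varepsilon$ with a density such that $\varepsilon_S$ and $Z_S$ have the same law whenever $|S|\le\ell$.*

**Definition 2** *Let $0<\beta\le2$ and let $A=-A$ be a nonempty subset of $\mathbb S$. The class $\mathcal D_\beta(A)$ consists of all $\varepsilon$ with a density such that $\phi_\varepsilon(sa)=\exp(-|s|^\beta)$ for all $a\in A$ and $s\in R$.*

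A subset of $\mathbb S$ is called *$\delta$-dense* if each point of $\mathbb S$ lies within distance $\delta$ of one of its points.

**Definition 3** *The set $A$ is algebraically thin if some nonzero homogeneous polynomial vanishes on it. It is polynomially porous if there is an $M\ge1$ such that $\{a\in\mathbb S:\operatorname{dist}(a,A)\ge\delta^M\}$ is $\delta$-dense for all small $\delta>0$.*

EXAMPLE 1. Nondegenerate normal and multivariate $t$ vectors are reference vectors. If $Z\sim N(0,I_p)$, the members of $\mathcal M_\ell(Z)$ have $\ell$-wise independent standard normal coordinates.

EXAMPLE 2. Let $P\not\equiv0$ be a real homogeneous polynomial of degree $d\ge1$. Then

$$\{a\in\mathbb S:|P(a)|\ge c\delta^d\}\ \text{ is $\delta$-dense for }0<\delta\le1. \tag{2}$$

Indeed, for $a_0\in\mathbb S$ the polynomial $x\mapsto P(a_0+\delta x/2)$ has leading part $(\delta/2)^dP(x)$. By equivalence of norms on polynomials of degree at most $d$, there is a $t$ with $|t-a_0|\le\delta/2$ and $|P(t)|\ge c\delta^d$. Take $a=t/|t|$. Since $P$ is Lipschitz on $\mathbb S$, (2) shows that algebraically thin sets are polynomially porous.

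EXAMPLE 3. For each $j\ge j_0$ take a symmetric $2^{-j}$-dense set with at most $C2^{j(p-1)}$ points, and delete from $\mathbb S$ the open caps of radius $4^{-j}$ about these points. The remaining compact set $A$ is polynomially porous with $M=3$, and $\omega(A)\ge1-C2^{-j_0}$.

## 3 Kernel estimation and upper bounds

Fix a radial kernel $K$ such that $\phi_K$ is smooth, $0\le\phi_K\le1$, $\phi_K(t)=1$ for $|t|\le1/2$, and $\phi_K(t)=0$ for $|t|\ge1$. Put $K_h=h^{-p}K(\cdot/h)$.

**Lemma 1** *For $f\in\mathcal F$ and $0<h\le 1$, we have $\|K_h*f-f\|_\infty\le Ch^k$ and $\|f\|_\infty\le C$.*

PROOF. Let $J$ be a univariate kernel with $\phi_J$ smooth, equal to 1 near 0, and zero for $|u|\ge1/(2\sqrt p)$. Let $J_j$ denote convolution with $h^{-1}J(\cdot/h)$ in the $j$th variable. All moments of $J$ of positive order vanish, so Taylor's formula and (1) give $\|J_jf-f\|_\infty\le Ch^k$. By telescoping, $f^\circ=J_1\cdots J_pf$ satisfies $\|f^\circ-f\|_\infty\le Ch^k$. Since $K_h*f^\circ=f^\circ$, the first claim follows. For the second, take $h=1$. □

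For a bounded, compactly supported function $\eta$, define

$$\psi_\eta(y)=(2\pi)^{-p}\int e^{it'y}\eta(t)\,dt,\qquad \|\eta\|_S=\int\Big(\int|\eta(t)|^2dt_S\Big)^{1/2}dt_{S^c},$$

with $\|\eta\|_\emptyset=\int|\eta|$.

**Lemma 2** *Let $f\in\mathcal F$, $\varepsilon\in\mathcal M_\ell(Z)$ and $|S|\le\ell$. Then, with $C$ independent of $f$ and $\varepsilon$,*

$$E|\psi_\eta(Y)|^2\le C\int|\eta|^2\qquad\text{and}\qquad E|\psi_\eta(Y)|^2\le C\|\eta\|_S^2 .$$

PROOF. The density of $Y$ is at most $\|f\|_\infty$, so the first bound is Parseval's identity. The density of $Y_S$ is at most the supremum of the density of $Z_S$, which is finite. Moreover,

$$|\psi_\eta(Y)|\le\int\Big|\int e^{it_S'Y_S}\eta(t)\,dt_S\Big|\,dt_{S^c}.$$

Apply Minkowski's inequality, and then Parseval's identity in $t_S$. □

The second bound tolerates singularities of the form $\prod_{j\notin S}|t_j|^{-1}$ at only a logarithmic cost. We will need this near the coordinate subspaces, on which $\phi_\varepsilon$ is prescribed and extremely small.

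**Theorem 1** *Let $Z$ be a reference vector and $1\le\ell\le p-1$.*

*(a) We have $\inf_{\varepsilon\in\mathcal M_\ell(Z)}R_n(\varepsilon)=O(n^{-2k/(2k+p+\ell)})$.*

*(b) There is an $\varepsilon\in\mathcal M_\ell(Z)$, not depending on $n$, $m$, $\alpha$ or $B$, such that*

$$R_n(\varepsilon)=O\Big(\big\{(\log n)^{2\ell+2}/n\big\}^{2k/(2k+p+\ell)}\Big).$$

*In both parts the law of $\varepsilon$ can be taken arbitrarily close to that of $Z$ in total variation.*

The proof needs three more lemmas. We build a bounded univariate density whose characteristic function decays almost as slowly as square integrability allows. We place $\ell$ copies of it along a generic $\ell$-dimensional subspace, mix the result with the law of $Z$, and restore the margins.

For $0\le\tau\le\infty$ put

$$w(v)=\frac1{1+v^2}+\frac1{1+(v-\tau)^2},\qquad V(u)=\Big(\frac{w(\log\langle u\rangle)}{\langle u\rangle}\Big)^{1/2},$$

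where the second term of $w$ is zero if $\tau=\infty$. No constant below depends on $\tau$. We have

$$\int w\le2\pi,\qquad|w'|\le w,\qquad w(v+y)\le2(1+y^2)w(v). \tag{3}$$

The ratio $\langle u+s\rangle/\langle u\rangle$ and its reciprocal are at most $\sqrt2\langle s\rangle$. Hence $V(u+s)\le C\langle s\rangle V(u)$, and in particular $V(u)\ge c/\langle u\rangle$.

The next lemma adapts the oscillating series of Hardy, Littlewood and Salem [see Zygmund (1959), Chapter V].

**Lemma 3** *There is a finite $\tau_0$ such that, for $\tau_0\le\tau\le\infty$, some density on $[-10,10]$ is bounded by $C$ and has a characteristic function $W$ with $cV\le|W|\le CV$ on all of $R$.*

PROOF. Define $\Phi(0)=0$ and $\Phi'(u)=\int_0^{\log\langle u\rangle}w$, and let $F=Ve^{i\Phi}$. Then

$$0\le\Phi'\le2\pi,\qquad\Phi''(u)=V(u)^2u/\langle u\rangle,\qquad|V'(u)|\le V(u)/\langle u\rangle .$$

Also $F\in L^2$ and $F(-u)=\overline{F(u)}$. So $F$ is the Fourier transform of a real function $\xi\in L^2$.

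We first show that $|\xi|\le C$. We use van der Corput's lemma [Stein (1993), Chapter VIII, §1.2]: on an interval $I$,

$$\Big|\int_IVe^{i\Psi}\Big|\le C\lambda^{-1/r}\Big(\sup_I|V|+\int_I|V'|\Big)\quad\text{if }|\Psi^{(r)}|\ge\lambda,$$

provided $r=2$, or $r=1$ and $\Psi'$ is monotone. Fix $x$, and take $\Psi(u)=\Phi(u)-xu$ and $I_j=[e^j,e^{j+1}]$, $j\ge0$. With $V_j=(w(j)e^{-j})^{1/2}$, we have $V\asymp V_j$ and $\Psi''\asymp V_j^2$ on $I_j$, and $\int_{I_j}|V'|\le CV_j$. The case $r=2$ bounds the integral over each $I_j$ by $C$.

The function $\Phi'$ increases by at least $cw(j)$ across $I_j$. Hence, for all but at most five values of $j$, we have $|\Psi'|\ge cw(j)$ on $I_j$. For these $j$ the case $r=1$ gives the summable bound $CV_j/w(j)\le C(1+j)e^{-j/2}$. Thus the integrals $\int_{|u|\le e^j}F(u)e^{-ixu}du$ are bounded uniformly in $j$ and $x$. They converge in $L^2$ to $2\pi\xi$, so $|\xi|\le C$.

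Next let $\chi$ be a smooth real function, equal to 1 on $[0,2\pi]$ and zero outside $[-9,9]$. Write $\chi(x)=\int\check\chi(s)e^{isx}ds$. The Fourier transform of $\chi\xi$ is $\zeta(u)=\int\check\chi(s)F(u+s)ds$. For $|s|\le\langle u\rangle/2$,

$$|F(u+s)-F(u)e^{i\Phi'(u)s}|\le CV(u)(|s|+s^2)/\langle u\rangle .$$

The integral of $|\check\chi|$ over $|s|>\langle u\rangle/2$ is at most $C\langle u\rangle^{-2}\le CV(u)/\langle u\rangle$. Since $F$ is bounded and $\chi(\Phi'(u))=1$, we obtain

$$|\zeta(u)-F(u)|\le CV(u)/\langle u\rangle. \tag{4}$$

Finally, let $b$ be the convolution of $e^{-x}1_{[0,10]}(x)$ with its reflection. It is continuous, positive on $(-10,10)$ and zero elsewhere, and

$$\phi_b(u)=|1-e^{-10+10iu}|^2/(1+u^2)\asymp\langle u\rangle^{-2}. \tag{5}$$

For large $\lambda$ we have $|\chi\xi|\le\lambda b/2$ for every $\tau$. Normalizing $\lambda b+\chi\xi$ then gives a bounded density with characteristic function

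$$W=\frac{\lambda\phi_b+\zeta}{\lambda\phi_b(0)+\zeta(0)}.$$

When $\tau=\infty$, the analytic function $\operatorname{Im}\zeta$ is not identically zero, by (4) and because $\Phi(u)\to\infty$. It has countably many real zeros, and at each of them $\lambda\phi_b+\zeta$ vanishes for at most one $\lambda$. Fix a large $\lambda$ outside this countable set, so that $W$ has no real zero when $\tau=\infty$.

By (4) and (5), $|W|\asymp V$ outside an interval $[-u_0,u_0]$ that does not depend on $\tau$. As $\tau\to\infty$, $F$ converges boundedly and locally uniformly to its value at $\tau=\infty$. Hence $W$ converges uniformly on $[-u_0,u_0]$, and $|W|\asymp1\asymp V$ there for $\tau\ge\tau_0$. □

We now construct the error law. Let $\kappa_0$ be the characteristic function of a smooth even density supported in $[-1/4,1/4]$, and put $\kappa(u)=\int_1^2\kappa_0(su)^2ds$. This is the characteristic function of a smooth even density supported in $[-1,1]$. It is strictly positive because $\kappa_0$ is analytic. Define

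$$\Lambda(t)=\int_0^\infty\prod_{j=1}^p\kappa(e^{-v}t_j)\,w(v)\,dv\Big/\int_0^\infty w,\qquad \sigma(t)=\Lambda(t)\prod_{r=1}^\ell W(\mathbf v_r't),$$

where $\mathbf v_r=(1^{r-1},2^{r-1},\dots,p^{r-1})'$.

The function $\sigma$ is the characteristic function of a law carried by a fixed cube. The factor $\Lambda$ serves only to make this law absolutely continuous. Every $\ell\times\ell$ minor of $(\mathbf v_1,\dots,\mathbf v_\ell)$ is a nonzero Vandermonde determinant. So the margins of order $\ell$ have densities bounded by $C$, and by compactness of the support so do the lower ones.

Let $\bar w(v)=\int_v^\infty w$ and $v_0=\log\langle t\rangle$. The product in $\Lambda$ is at least $c$ for $v\ge v_0$, and at most $Ce^{v-v_0}$ for $0\le v\le v_0$. By (3), $\int_0^{v_0}e^{v-v_0}w(v)dv\le Cw(v_0)\le C\bar w(v_0)$. Hence $\Lambda(t)\asymp\bar w(\log\langle t\rangle)$. The last inequality of (3) also holds for $\bar w$, so

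$$|\sigma(t+s)|\le C\langle s\rangle^{\ell+1}|\sigma(t)|. \tag{6}$$

Let $T$ be large, and take either $\tau=\log T$ or $\tau=\infty$. Put $Q_T=1$ in the first case and $Q_T=(\log T)^{2\ell+2}$ in the second. Then

$$|\sigma(t)|^2\ge cT^{-\ell}/Q_T\qquad\text{for }|t|\le T. \tag{7}$$

Indeed, in the first case $\Lambda(t)\ge c$, and $V(u)^{-2}\le\langle u\rangle\{1+\log^2(\langle u\rangle/T)\}\le CT$ for $|u|\le CT$. In the second case $\Lambda(t)\ge c/\log T$ and $V(u)^{-2}\le CT\log^2T$.

To restore the margins we use the decomposition of Hoeffding (1948). Let $\mathcal E_j$ be the operator that sets $t_j=0$ in a function of $t$ and then multiplies by $\kappa(t_j)$. These operators commute. Put

$$\sigma_S(t)=\sigma(t^S)\prod_{j\notin S}\kappa(t_j),\qquad \nu=\sum_{|S|>\ell}\ \prod_{j\in S}(I-\mathcal E_j)\prod_{j\notin S}\mathcal E_j\,\sigma .$$

The term indexed by $S$ vanishes if $t_j=0$ for some $j\in S$. Thus $\nu(t)=0$ whenever $t$ has at most $\ell$ nonzero coordinates. The same sum taken over all $S$ equals $\sigma$, so there are integers $c_S$, depending only on $p,\ell,S$, with

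$$\nu=\sigma-\sum_{|S|\le\ell}c_S\sigma_S .$$

For $|S|\le\ell$ define also

$$\nu_S(t)=\sigma_S(t)\prod_{j\in S}(1-\kappa(t_j))\prod_{j\notin S}(it_j),$$

which vanishes if any coordinate of $t$ is zero. For $|S|\le\ell$, both $\sigma_S$ and $\nu_S$ are Fourier transforms of real functions that are bounded by $C$ and supported in a fixed cube.

Given parameters $\theta_S\in[1,2]$ and $z_S\in[0,1]^p$, set

$$\phi(t)=\phi_Z(t)+c_0\Big\{\nu(t)+\sum_{|S|\le\ell}\theta_Se^{iz_S't}\nu_S(t)\Big\}. \tag{8}$$

The expression in braces is the transform of a probability density plus a bounded function supported in a fixed cube. The density $g$ is bounded below on that cube, and $\phi(0)=1$. Hence, for every sufficiently small $c_0>0$, $\phi$ is the characteristic function of a vector $\varepsilon$ with a density. Its law is within $Cc_0$ of that of $Z$ in total variation. Since $\ell<p$, we have $\phi(t^S)=\phi_Z(t^S)$ for $|S|\le\ell$, and so $\varepsilon\in\mathcal M_\ell(Z)$. We now fix $c_0$.

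**Lemma 4** *There is a constant $L\ge1$ such that $|\phi(t)|\ge c|\sigma(t)|$ whenever more than $\ell$ coordinates of $t$ satisfy $|t_j|\ge L$.*

PROOF. By (6) and the rapid decay of $\kappa$,

$$|\sigma_S(t)|+|\nu_S(t)|\le C|\sigma(t)|/\langle t-t^S\rangle .$$

Also (6) gives $|\sigma(t)|\ge c\langle t\rangle^{-\ell-1}$, so that $|\phi_Z(t)|\le C|\sigma(t)|/\langle t\rangle$. For the $t$ in question and $|S|\le\ell$, we have $|t-t^S|\ge L$. Hence $|\phi(t)-c_0\sigma(t)|\le C|\sigma(t)|/L$, and it suffices to take $L$ large. □

For $|S|\le\ell$, let $\Omega_S$ be the set of $t$ with $|t|\le T$ and $\{j:|t_j|\ge L\}=S$. Let $\Omega_*$ be the rest of the ball $|t|\le T$. The function $\phi$ may have zeros in $\Omega_S$, and we control them by choosing the parameters at random. Put

$$\rho=\exp(-\log^2T),\qquad D(t)=1/\max(|\phi(t)|,\rho),\qquad N_S(T)=\|D1_{\Omega_S}\|_S .$$

**Lemma 5** *If all $\theta_S$ and $z_S$ are independent and uniformly distributed, then $EN_S(T)\le CT^\ell(\log T)^C$.*

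PROOF. We have $\kappa\ge c$ on $[-L,L]$ and $1-\kappa\ge c$ outside $(-1,1)$. By (7), for $t\in\Omega_S$,

$$|\nu_S(t)|\ge c\Delta(t),\qquad\text{where }\ \Delta(t)=T^{-\ell/2}(\log T)^{-\ell-1}\prod_{j\notin S}|t_j| .$$

Suppose $S\ne\emptyset$. Some $|t_j|$ is at least 1, so $z_S't$ modulo $2\pi$ has a density bounded by 2. Therefore $\theta_Se^{iz_S't}$ has a bounded density in the complex plane. Conditioning on the other parameters in (8) gives

$$P(|\phi(t)|<s)\le Cs^2/\Delta(t)^2 .$$

Let $\gamma=(\log T)^{-2}$, so that $\rho^{-\gamma}=e$. Using $\min(1,y)\le y^{1-\gamma}$, we get

$$ED(t)^2\le\int_0^{\rho^{-2}}\Big(\frac{C}{\Delta(t)^2x}\Big)^{1-\gamma}dx\le C\gamma^{-1}\Delta(t)^{2\gamma-2}.$$

If $S=\emptyset$, the randomness of $\theta_S$ alone gives $P(|\phi(t)|<s)\le Cs/\Delta(t)$. The same computation yields $ED(t)\le C\gamma^{-1}\Delta(t)^{\gamma-1}$.

Since $\Delta$ does not depend on $t_S$, Jensen's inequality gives in both cases

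$$EN_S(T)\le C\gamma^{-1}T^{|S|/2}\int_{[-L,L]^{S^c}}\Delta^{\gamma-1}dt_{S^c}\le CT^\ell(\log T)^{\ell+1}\gamma^{-p-1}.\qquad\square$$

PROOF OF THEOREM 1. Call the parameters *good for $T$* if $N_S(T)\le T^{\ell+1/2}$ for all $|S|\le\ell$. By Lemma 5 and Markov's inequality, this fails with probability at most $CT^{-1/2}(\log T)^C$.

Fix good parameters. We use the thresholded kernel estimator of Devroye (1989),

$$\hat f=\frac1n\sum_{j=1}^n\psi_\eta(Y_j),\qquad\eta(t)=\frac{\phi_K(t/T)}{\phi(t)}1\{|\phi(t)|\ge\rho\}.$$

Its mean is $(2\pi)^{-p}\int\phi_K(t/T)\phi_X(t)1\{|\phi(t)|\ge\rho\}dt$. This differs from $K_{1/T}*f(0)$ by at most the volume of $\{|t|\le T:|\phi(t)|<\rho\}$. For large $T$ that set misses $\Omega_*$, by Lemma 4 and (7). By the Cauchy–Schwarz inequality, its part in $\Omega_S$ has volume at most

$$\rho\int_{\Omega_S}D\le\rho(2T)^{\ell/2}N_S(T)=o(T^{-k}).$$

By Lemma 1 the bias is $O(T^{-k})$.

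For the variance, split $\eta$ over $\Omega_*$ and the sets $\Omega_S$, and note that $|\eta|\le D$. On $\Omega_*$ use the first bound of Lemma 2, together with Lemma 4 and (7). On $\Omega_S$ use the second bound. Since $2\ell+1\le p+\ell$,

$$n\operatorname{Var}\hat f\le C(T^{p+\ell}Q_T+T^{2\ell+1})\le CT^{p+\ell}Q_T .$$

Thus $R_n(\varepsilon)\le C(T^{-2k}+T^{p+\ell}Q_T/n)$.

For (a), take $T=n^{1/(2k+p+\ell)}$, $\tau=\log T$ and any good parameters. For (b), take $\tau=\infty$. By the Borel–Cantelli lemma, almost every choice of parameters is good for all large $T$ of the form $2^j$. Fix one such choice, and use a power of two $T\asymp\{n/(\log n)^{2\ell+2}\}^{1/(2k+p+\ell)}$. □

REMARK. Zeros of a univariate $\phi_\varepsilon$ are treated by Hall and Meister (2007) and by Belomestny and Goldenshluger (2021). The latter show that moment conditions on $f$ can be necessary to retain the usual rate. Theorem 1 needs no such condition.

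We turn to the classes $\mathcal D_\beta(A)$. Here we deconvolve along finitely many favourable directions and combine the results by filtered backprojection, as in tomography [Natterer (1986)].

**Lemma 6** *Suppose there is an $N>0$ such that, for all small $\delta$, the set*

$$G_\delta=\{a\in\mathbb S:\ |\phi_\varepsilon(sa)|\ge\delta^N\text{ for all }|s|\le1/\delta\}$$

*is $\delta$-dense. Then $\varepsilon$ admits a polynomial rate.*

PROOF. In polar coordinates, $K_h(x)=\int q_h(a'x)\,\omega(da)$, where

$$q_h(u)=c_p\int_R|s|^{p-1}\phi_K(hsa)e^{isu}ds=h^{-p}q_1(u/h)$$

does not depend on $a$. The derivative $q_1'$ is the transform of a compactly supported $C^1$ function, so it is integrable. Hence $\int|q_h'|=Ch^{-p}$.

Take a finite $2\delta$-dense subset of $G_\delta$, and let $\omega_\delta$ be the image of $\omega$ under the map to a nearest point of this subset. A point can enter or leave a spherical cap under this map only if it lies within angle $C\delta$ of the boundary of the cap. So $\omega_\delta$ and $\omega$ differ by at most $C\delta$ on every cap. Since $q_h(a'x)=\int q_h'(u)1\{a'x>u\}du$,

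$$\sup_x\Big|\int q_h(a'x)\,\omega_\delta(da)-K_h(x)\Big|\le Ch^{-p}\delta .$$

Put $\delta=h^{k+p}$, and estimate $f(0)$ by the sample mean of

$$\psi(Y)=c_p\int\!\!\int_R|s|^{p-1}\frac{\phi_K(hsa)}{\phi_\varepsilon(sa)}e^{isa'Y}ds\,\omega_\delta(da).$$

Its expectation is $E\int q_h(a'X)\omega_\delta(da)=f(0)+O(h^k)$, and $|\psi|\le Ch^{-p}\delta^{-N}$. Taking $h=n^{-1/\{2(k+p)(N+1)\}}$ gives risk $O(h^{2k})$. □

Let $g_\beta$ be the density on $R^p$ with characteristic function $\exp(-|t|^\beta)$. For $\beta<2$ it satisfies $g_\beta(x)\asymp\langle x\rangle^{-p-\beta}$ [Blumenthal and Getoor (1960)].

**Theorem 2** *Suppose that $\beta=2$ and $A$ is algebraically thin, or that $\beta<2$ and $A$ is polynomially porous. Then some $\varepsilon\in\mathcal D_\beta(A)$ admits a polynomial rate. It can be chosen so that $\phi_\varepsilon(t)\ge\exp(-|t|^\beta)$ for all $t$, and so that its density lies between $g_\beta/2$ and $3g_\beta/2$.*

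PROOF. Let $\Gamma=\{sa:s\in R,\ a\in A\}$. We shall find an even function $U\ge0$ that vanishes on $\Gamma$ and is the transform of a function bounded in modulus by $Cg_\beta$. For small $c_0>0$,

$$\phi_\varepsilon(t)=\exp(-|t|^\beta)+c_0U(t)$$

then defines a member of $\mathcal D_\beta(A)$ with the stated bounds. As $\phi_\varepsilon(sa)\ge e^{-1}$ for $|s|\le1$, the hypothesis of Lemma 6 needs checking only for $1\le|s|\le1/\delta$.

Let $\beta=2$, and let $P$ be a real nonzero homogeneous polynomial of degree $d$ vanishing on $A$. With $b$ as in (5), put

$$U(t)=P(t)^2\prod_{j=1}^p\phi_b(t_j)^{d+1}.$$

This function is integrable, and it is the transform of a differential operator applied to a compactly supported function. Its inverse transform is therefore bounded and compactly supported. For $1\le|s|\le1/\delta$ we have $U(sa)\ge cP(a)^2\delta^{2p(d+1)}$. By (2), Lemma 6 applies.

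Let $\beta<2$. Fix a smooth even density supported in the unit ball. For $j\ge1$, rescale it to radius $2^{-j}$ and convolve it with the indicator of

$$\{t:\ |t|\le2^{j+1},\ \operatorname{dist}(t,\Gamma)\ge2^{1-j}\}.$$

The result $U_j\ge0$ vanishes on $\Gamma$. It equals 1 when $|t|\le2^j$ and $\operatorname{dist}(t,\Gamma)\ge3\cdot2^{-j}$. Its derivatives of order at most $p+2$ have $L^1$ norm at most $C2^{j(2p+2)}$. So the inverse transform of $U=\sum_j2^{-j(2p+3)}U_j$ is bounded by $C\langle x\rangle^{-p-2}\le Cg_\beta(x)$.

If $\operatorname{dist}(a,A)\ge\delta^M$ and $1\le|s|\le1/\delta$, then $\operatorname{dist}(sa,\Gamma)\ge\delta^M/2$. Choose $j$ with $6\delta^{-M}\le2^j<12\delta^{-M}$. Then $U_j(sa)=1$, whence $U(sa)\ge c\delta^{M(2p+3)}$. By porosity, Lemma 6 applies again. □

REMARK. Take $\beta=1$ and $A$ as in Example 3. The resulting $\varepsilon$ satisfies both inequalities in Definition 1 of Tang (1994), with the hypercube replaced by the compact set $\{sa:a\in A,\ 1\le s\le2\}$ of positive volume. Its density is comparable to the multivariate Cauchy density, so it also satisfies the tail condition (9) of that paper with any $0<\alpha_0<1/p$. Nevertheless its minimax rate is polynomial.

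## 4 Lower bounds on the minimax risk

We use the two-point method in the following form [Tsybakov (2009), Section 2.2 and Theorem 2.2]. Let $f_0,f_1\in\mathcal F$, and let $P_0,P_1$ be the corresponding laws of $Y$. If $\chi^2(P_1,P_0)\le C/n$, or if the densities of $P_0$ and $P_1$ are within $1/n$ in $L^1$, then

$$R_n(\varepsilon)\ge c\,|f_1(0)-f_0(0)|^2. \tag{9}$$

Throughout, $f_0$ is a multivariate Cauchy density, dilated so that it satisfies (1) with $B/2$ in place of $B$. Thus $f_0(x)\ge c\langle x\rangle^{-p-1}$. The law of $\varepsilon$ is denoted by $\mu$.

**Theorem 3** *Suppose that $E|\varepsilon|^{p+1}\le M$, and that the orthogonal projection of $\varepsilon$ on some $\ell$-dimensional subspace has a density bounded by $M$. Then*

$$R_n(\varepsilon)\ge c\,n^{-2k/(2k+p+\ell)},$$

*where $c$ depends on $\varepsilon$ only through $M$. Consequently, if $Z$ is a reference vector with $E|Z|^{p+1}<\infty$ and $1\le\ell\le p-1$, then*

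$$\inf_{\varepsilon\in\mathcal M_\ell(Z)}R_n(\varepsilon)\asymp n^{-2k/(2k+p+\ell)}.$$

PROOF. Let $H$ be smooth and supported in the unit ball, with $\int H=0$ and $H(0)=1$. For a small constant $c_1$ and all $0<h\le1$, the function $f_1=f_0+c_1h^kH(\cdot/h)$ belongs to $\mathcal F$.

Write $\pi_h(y)=P(|\varepsilon-y|\le h)$. The bounded projection gives $\pi_h\le Ch^\ell$. The moment bound gives

$$f_0*\mu(y)\ge c\langle y\rangle^{-p-1}E\langle\varepsilon\rangle^{-p-1}\ge c\langle y\rangle^{-p-1}.$$

Therefore

$$\chi^2(P_1,P_0)\le Ch^{2k}\int\pi_h(y)^2\langle y\rangle^{p+1}dy\le Ch^{2k+\ell}\int\pi_h(y)\langle y\rangle^{p+1}dy\le Ch^{2k+\ell+p}E\langle\varepsilon\rangle^{p+1}.$$

Take $h=n^{-1/(2k+p+\ell)}$ and apply (9). A single $M$ serves for all of $\mathcal M_\ell(Z)$, since the moment is controlled by the univariate margins. The last claim now follows from Theorem 1(a). □

The remaining two theorems rest on the following lemma.

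**Lemma 7** *Suppose $E|\varepsilon|^r<\infty$ for some $r>0$, and put $\theta=2r/(2r+p)$. Let $|t_0|\ge2$ and $0<\rho\le1$. If $|\phi_\varepsilon(t)|\le\rho$ for $|t-t_0|\le1$, then*

$$R_n(\varepsilon)\ge c|t_0|^{-2k}\qquad\text{for all }n\le c\rho^{-\theta},$$

*where $c$ does not depend on $t_0$ or $\rho$.*

PROOF. Let $H$ be a real even Schwartz function with $H(0)=1$ and $\phi_H$ supported in the unit ball. Put $u(x)=c_1|t_0|^{-k}H(x)\cos(t_0'x)$. Then $\int u=0$, and the derivatives of $u$ of order $j$ are bounded by $C_jc_1|t_0|^{j-k}$. The cases $j=m$ and $j=m+1$ show that $u$ satisfies (1) with constant $Cc_1$. Also $|u|\le f_0$ for small $c_1$. So $f_1=f_0+u\in\mathcal F$ for a suitable constant $c_1$.

Parseval's identity gives $\|u*\mu\|_2\le C\rho$. For $R\ge1$,

$$\|u*\mu\|_1\le CR^{p/2}\rho+\int_{|x|>R/2}|u|+\|u\|_1P(|\varepsilon|>R/2)\le C(R^{p/2}\rho+R^{-r}).$$

With $R=\rho^{-2/(2r+p)}$ this is at most $C\rho^\theta$. Apply (9). □

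We also need the propagation of smallness for analytic functions [Vessella (1999); Apraiz, Escauriaza, Wang and Zhang (2014)]. Let $F$ be real analytic on a ball of radius 2, with all partial derivatives of order $j$ bounded by $Mj!\,r^{-j}$ for every $j\ge0$. Let $G$ be a measurable subset of the concentric unit ball, of volume at least $v>0$. Then on that unit ball

$$|F|\le CM^{1-\vartheta}\big(\sup_G|F|\big)^\vartheta, \tag{10}$$

where $C$ and $\vartheta>0$ depend only on $p$, $r$ and $v$.

**Theorem 4** *Let $\beta>0$. Suppose that $Ee^{r|\varepsilon|}<\infty$ for some $r>0$, and that*

$$\limsup_{s\to\infty}s^{-\beta}\log|\phi_\varepsilon(sa)|<0$$

*for all $a$ in a set of positive $\omega$-measure. Then $R_n(\varepsilon)\ge c(\log n)^{-2k/\beta}$ for large $n$.*

PROOF. The closed sets

$$A_j=\{a\in\mathbb S:\ |\phi_\varepsilon(sa)|\le j\exp(-s^\beta/j)\text{ for all }s>0\}$$

cover the given set. Fix $j$ with $\omega(A_j)>0$, and let $T\ge2$.

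If $t_0$ is uniform on the sphere of radius $T$ and $x$ is independent and uniform in the unit ball, then the direction of $t_0+x$ has law $\omega$. So for some $t_0$ with $|t_0|=T$, the points with direction in $A_j$ fill at least a fraction $\omega(A_j)$ of the ball $|t-t_0|\le1$. At these points $|\phi_\varepsilon|\le j\exp(-(T-1)^\beta/j)$.

The partial derivatives of $\phi_\varepsilon$ of order $l$ are bounded by $E|\varepsilon|^l\le l!\,r^{-l}Ee^{r|\varepsilon|}$. Applying (10) to the real and imaginary parts gives $|\phi_\varepsilon|\le C\exp(-cT^\beta)$ on the whole ball. Now use Lemma 7 with $T=(C'\log n)^{1/\beta}$ and $C'$ large. □

The last theorem is the converse of Theorem 2. Its normal case rests on the sharp Cramér–Wold theorem of Cuesta-Albertos, Fraiman and Ransford (2007), whose moment argument we repeat. Their paper also shows that projections in an algebraically thin set do not determine a law, which is the idea behind the polynomial factor in our proof of Theorem 2.

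**Theorem 5** *Suppose some $\varepsilon\in\mathcal D_\beta(A)$ admits a polynomial rate. If $\beta=2$, then $A$ is algebraically thin. If $\beta<2$, then $A$ is polynomially porous.*

PROOF. Suppose the conclusion fails, and let $\varepsilon\in\mathcal D_\beta(A)$ be arbitrary. By Example 2, in either case $A$ lies in no hyperplane through the origin. So it contains a basis of $R^p$.

Let $\beta=2$ and $Z\sim N(0,2I_p)$. All moments of $\varepsilon$ are finite. For each $j\ge1$, the homogeneous polynomial $E(t'\varepsilon)^j-E(t'Z)^j$ vanishes on $A$, and hence identically. Every $t'\varepsilon$ thus has the moments, and so the law, of $t'Z$. Then $\varepsilon$ is normal, and Theorem 4 gives $R_n(\varepsilon)\ge c(\log n)^{-k}$.

Let $\beta<2$ and $r=\beta/2$. Since $A$ contains a basis, $E|\varepsilon|^r<\infty$. As $r<1$, it follows that

$$|\phi_\varepsilon(t)-\phi_\varepsilon(s)|\le C|t-s|^r .$$

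Fix $M>1$. Since $A$ is not polynomially porous, there are arbitrarily small $\delta$ and points $a_0\in\mathbb S$ such that every direction within $\delta$ of $a_0$ is at distance less than $\delta^M$ from $A$. Put $t_0=2a_0/\delta$. If $|t-t_0|\le1$, then $t/|t|$ is within $\delta$ of $a_0$. Hence $t$ is within $3\delta^{M-1}$ of $|t|a$ for some $a\in A$. For small $\delta$ this gives

$$|\phi_\varepsilon(t)|\le\exp(-\delta^{-\beta})+C\delta^{r(M-1)}\le C\delta^{r(M-1)} .$$

By Lemma 7 there are arbitrarily large $n\asymp\delta^{-\theta r(M-1)}$ with

$$R_n(\varepsilon)\ge c\delta^{2k}\ge c\,n^{-2k/\{\theta r(M-1)\}} .$$

Since $M$ is arbitrary, $\varepsilon$ admits no polynomial rate. □

REMARK. Two points remain open. The law attaining the exact order in Theorem 1(a) depends on $n$, and we do not know whether a single law can avoid the logarithmic factor in Theorem 1(b). Also, Theorems 2 and 5 decide when $\mathcal D_\beta(A)$ allows a polynomial rate, but they do not give the best exponent for a general $A$.
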